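# A Provable Efficiency Gap Between Mutation and Purity, Strict or Lazy

Claude

*Autonomous unpublished manuscript*

## Abstract

A purely functional program can imitate a program with mutable memory at a logarithmic slowdown. Pippenger proved that this slowdown is sometimes necessary in online computation, under two assumptions: evaluation is strict, and the input contains opaque atoms. Bird, Jones and de Moor then solved his problem in linear time by lazy evaluation.

We remove both assumptions. We give an online task over a finite alphabet that takes constant time per symbol with mutation, while every pure program, strict or lazy, needs $\Omega(n\log n/\log\log n)$ steps on $n$ symbols. This is optimal up to the factor $\log\log n$. With opaque atoms, we obtain the tight bound $\Theta(n\log n)$ for lazy programs. The main proof treats an immutable heap like the cache of a decoder-only Transformer, and resembles the transcript-fixing argument of Ye et al. for hybrid attention.

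## 1 Introduction

Whether programs lose efficiency by giving up assignment is an old question in the theory of programming languages (Ponder et al., 1988). Storing the memory in a tree shows that the loss is at most a logarithmic factor. Pippenger (1997) proved a matching lower bound for *online* programs, which must produce each output before seeing the next input. His problem is to apply one permutation to many successive batches of atoms.

That result has two limits. First, the proof counts the ways in which indivisible atoms can move, so it says nothing about inputs made of bits, which a program may recode. Second, it does not apply to lazy evaluation, which overwrites a suspended computation with its result. Bird et al. (1997) showed that this restricted overwriting solves Pippenger's problem in linear time. Two questions remained:

*Is mutation asymptotically faster than lazy evaluation on some online problem? Is it faster than strict pure evaluation on some online problem over a finite alphabet?*

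To our knowledge, both have stayed open. We answer both positively with one task.

### 1.1 Our result

The *shared lookup* task maintains mutable boxes and lists of references to boxes. An update changes one box. A query asks for the current contents of the boxes on one list. We write $\mathsf{Lookup}_{\rm bit}$ when boxes hold bits and $\mathsf{Lookup}_{\rm atom}$ when they hold atoms (Definition 2.3). Programs are deterministic and online, and time is the total number of steps on the first $n$ input symbols.

**Theorem 1.1.** *An impure program solves $\mathsf{Lookup}_{\rm bit}$ in $O(1)$ steps per symbol. Every pure program for it, strict or lazy, has worst-case time $\Omega(n\log n/\log\log n)$.*

**Table 1.** Time complexity of $\mathsf{Lookup}_{\rm bit}$.

| Model | Lower bound | Upper bound |
|---|---|---|
| Impure | $\Omega(n)$ | $O(n)$ |
| Pure, strict or lazy | $\Omega(n\log n/\log\log n)$ | $O(n\log n)$ |

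The bound concerns total time, so amortization does not avoid it. Lazy programs may build cyclic structures and suspensions that refer to future input. Strict programs may compare addresses.

In Pippenger's original setting, the factor $\log\log n$ disappears.

**Theorem 1.2.** *An impure program solves $\mathsf{Lookup}_{\rm atom}$ in $O(1)$ steps per symbol. The optimal worst-case time of a pure program for it, strict or lazy, is $\Theta(n\log n)$.*

**Table 2.** Time complexity with opaque atoms.

| Task | Impure | Strict | Lazy |
|---|---|---|---|
| Pippenger's problem | $\Theta(n)$ | $\Theta(n\log n)$ | $\Theta(n)$ (Bird et al., 1997) |
| $\mathsf{Lookup}_{\rm atom}$ | $\Theta(n)$ | $\Theta(n\log n)$ | $\Theta(n\log n)$ |

### 1.2 Organization and overview

Our main proof resembles the lower bound of Ye et al. (2026) for hybrid attention, which builds on Chen et al. (2025). The input is cut into blocks of rapidly decreasing length, and earlier blocks retain nothing about later ones. Ye et al. distinguish two kinds of communication. *Linear transcripts* do not depend on the query, so they can be fixed once for all queries. *Soft transcripts* do depend on it, and can be fixed cheaply only when many queries share them.

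An immutable heap has the same structure, with recent allocations as the linear transcript. A lazy heap appears not to, because its old cells do change. We show that a pure program cannot learn anything from the absence of such a change, and that this is enough.

Section 2 defines the programs and the task. Section 3 introduces a communication model for pure heaps. Section 4 proves the lower bound of Theorem 1.1, and Section 5 proves that of Theorem 1.2. The appendices contain the semantic argument for lazy programs, the upper bounds, and two probabilistic lemmas.

### 1.3 Related work

**Pure and impure programs.** The closest results are those of Pippenger (1997) and Bird et al. (1997). Ben-Amram (1996) discusses the assumptions in Pippenger's theorem. Ben-Amram and Galil (1992) separate pointer machines from random-access machines, also for incompressible data. Many particular structures lose nothing by being pure (Okasaki, 1998; Kaplan and Tarjan, 1999). Our lazy language and its cost measure follow Launchbury (1993) and Sestoft (1997).

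**Lower bounds for decoders.** Forgetful players and indistinguishable decompositions are due to Chen et al. (2025). Ye et al. (2026) add the separate accounting of linear transcripts. We borrow their terminology, and our proof has analogues of that accounting and of their final contradiction between a large set of indistinguishable inputs and a set of queries with a large cover. We do not use their induction on layers, since our queries may make any number of adaptive reads.

**Data structure lower bounds.** Geometric epochs, with the later ones revealed in full, go back to Fredman and Saks (1989). Step 2 of Section 4.3 is a form of cell sampling (Panigrahy et al., 2010), which Larsen (2012) combined with epochs. Such bounds hold for impure programs too, so they do not themselves give a separation.

A known difficulty in that line of work is that a sample does not reveal which other cells were overwritten (Larsen et al., 2018; Ko, 2026). For our task this difficulty is real, as the fast impure program shows, and purity is what removes it. Other restrictions on updates are studied by Brody and Larsen (2015). Section 5 adapts the pointer-machine argument of Chazelle (1990).

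## 2 Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$. Logarithms are binary. Hidden constants may depend on the program.

An online computation proceeds in *rounds*. Each round receives one input symbol and produces one output symbol, using at least one step. In the symbolic setting, a symbol may carry an *atom*. Atoms can be stored, copied, compared for equality and output, but cannot be created or inspected in any other way.

### 2.1 Impure and strict programs

**Definition 2.1 (Strict and impure programs).** A *strict program* has a finite control, finitely many registers, and a heap of cells with two fields each. A register or field holds an address, an atom, or one of finitely many constants. One step can:

- copy or compare registers, test the kind of a value, or load a constant;
- allocate a cell filled from two registers;
- read a field of a cell whose address is in a register;
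- read an input symbol or write an output symbol.

An *impure program* can also overwrite a field of a cell whose address is in a register.

These are the usual pure and impure Lisp machines.

### 2.2 Lazy programs

Fix finitely many constructors $C$. Expressions are

$$
\begin{aligned}
e::={}&x\mid \lambda x.e\mid C(x_1,\dots,x_k)\mid e\,x\mid \mathsf{case}\ e\ \mathsf{of}\ \{C_i(\vec y_i)\to e_i\}_i\\
&\mid \mathsf{let}\ x_1=e_1,\dots,x_k=e_k\ \mathsf{in}\ e\mid \mathsf{let!}\ x=e_1\ \mathsf{in}\ e_2 .
\end{aligned}
$$

Here $\mathsf{let}$ is mutually recursive and $\mathsf{let!}$ is strict. General arguments are expressed by first binding them with $\mathsf{let}$.

A *closure* is an expression whose free variables have been replaced by addresses. It is a *value* if it is an abstraction, a constructor application or an atom, and a *thunk* otherwise. A heap cell is empty or holds a closure. Evaluation uses the following rules, at one step per use.

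1. A value evaluates to itself.
2. To evaluate an address $a$, read its cell. If it holds a value, return that value. If it holds a thunk, evaluate the thunk, overwrite the cell with the result, and return the result.
3. To evaluate $e\,a$, evaluate $e$ to $\lambda x.e'$, then evaluate $e'[a/x]$.
4. To evaluate a $\mathsf{case}$, evaluate $e$ to some $C_i(\vec a)$, then evaluate $e_i[\vec a/\vec y_i]$.
5. To evaluate a $\mathsf{let}$, allocate cells $a_i$ holding $e_i[\vec a/\vec x]$, then evaluate $e[\vec a/\vec x]$.
6. To evaluate a $\mathsf{let!}$, evaluate $e_1$, store the result in a new cell $a$, then evaluate $e_2[a/x]$.

Evaluation *fails* if it reads an empty cell, re-enters a thunk that is being evaluated, or finds no applicable rule.

**Definition 2.2 (Lazy program).** There is a unary stream constructor $S_\sigma$ for each symbol $\sigma$. A *lazy program* is an expression $e$ with one free variable $x$. It runs with two registers. Initially, $\mathsf{in}$ points to an empty cell and $\mathsf{out}$ points to a cell holding $e[\mathsf{in}/x]$. A round with input $\sigma$ has two parts:

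- Allocate an empty cell $a$, write $S_\sigma(a)$ into the cell $\mathsf{in}$, and set $\mathsf{in}:=a$.
- Evaluate $\mathsf{out}$ to a value $S_{\sigma'}(a')$, output $\sigma'$, and set $\mathsf{out}:=a'$.

A symbol that carries an atom uses a constructor with one more field, which points to the atom. On output, that field is evaluated in the same round.

Thus a lazy program is a function from streams to streams. It may refer to future input, but may not force it. A *pure program* is a strict or a lazy program. In all models, addresses are allocated consecutively.

### 2.3 Tasks

**Definition 2.3 (Shared lookup).** Each binary string names a *box*, initially containing $0$, and a *list* of boxes, initially empty. There is a selected box, a selected list and a cursor. Initially the empty string names both selections. The *current name* is the string of bits read since the last symbol other than a bit. The remaining input symbols act as follows.

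| Symbol | Effect |
|---|---|
| $\mathtt B$ | Select the box with the current name. |
| $\mathtt L$ | Select the list with the current name and put the cursor at its front. |
| $\mathtt P$ | Push a reference to the selected box onto the selected list. |
| $\mathtt W_v$ | Store $v$ in the selected box. |
| $\mathtt ?$ | If the cursor is at an entry, output the content of that box and advance the cursor. |

Every other output is $0$. In $\mathsf{Lookup}_{\rm bit}$ we have $v\in\{0,1\}$, and in $\mathsf{Lookup}_{\rm atom}$ the value $v$ is an atom.

The first task has eight input symbols. Encoding them by three bits each does not affect the proofs. For a list $z$ of length $\ell$, *query $z$* means the input word $z\,\mathtt L\,\mathtt ?^{\ell}$.

## 3 Heap communication model

The *state* between two rounds consists of a heap and a *header*. The header contains the control state, the registers and the number of cells. A cell is *written* when it is allocated or overwritten, and *touched* when it is read or written. We regard a heap as a directed graph on cells and atoms, with edges from each cell to the addresses and atoms that it contains.

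The lower bounds use only the following properties of pure programs.

**Lemma 3.1.** *For each pure program there is an integer $c\ge2$ such that:*

- **(Locality)** *There are at most $c$ registers and $c$ initial cells. A cell contains a tag from a finite set and at most $c$ addresses or atoms. In one step, the cells touched and the atoms output number at most $c$. Addresses and atoms are obtained only from registers, touched cells, allocation and the input.*
- **(Single assignment)** *Each cell is written at most twice.*
- **(Forgetfulness)** *Let a run without atoms pass through the heap $H_0$ and later reach the heap $H$, both between rounds. Form $H'$ from $H$ by restoring any set of cells of $H_0$ to their contents in $H_0$, keeping the header of $H$. If the program completes the same further input from both $H$ and $H'$, then the two outputs are equal.*

*Proof.* For strict programs all three are immediate, since cells never change and $H'=H$.

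In a lazy program, every closure is an atom, a stream constructor, or a subexpression of the program with addresses substituted. This gives locality. A cell is overwritten only when it is empty or holds a thunk, and afterwards it holds a value. This gives single assignment. Forgetfulness is proved in Appendix A. ∎

Fix an integer $d\ge1$. The *ball* $B_H(a)$ is the set of vertices at distance less than $d$ from $a$ in $H$.

The *history graph* $G$ of a run is the union of all its heaps. By single assignment, its out-degree is at most $\Delta:=2c$. Hence

$$
B_H(a)\subseteq B_G(a),\qquad |B_G(a)|\le\Delta^d. \tag{1}
$$

**Lemma 3.2 (Anchors).** *Suppose that query $z$, started from a state with heap $H$, takes $t$ steps. There is a set $\Lambda(z)$ of at most $c+ct/d$ vertices of $H$ whose balls in $H$ contain every cell of $H$ that the query touches and every atom that it outputs.*

*Proof.* Let $F$ be the set of these cells and atoms, so $|F|\le ct$. Consider how the query first obtains a member of $F$. Either it is initially in a register, or it is read from the original content of a previously touched cell of $H$. Indeed, a content written during the query mentions only objects already obtained.

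This makes $F$ a forest in $H$ with at most $c$ roots. Group its vertices by depth modulo $d$. Let $\Lambda(z)$ consist of the roots and the smallest of these $d$ groups. Every vertex has an ancestor in $\Lambda(z)$, possibly itself, at distance less than $d$. ∎

We choose $\Lambda(z)$ by a fixed rule and call its members *anchors*. The following model describes the information that a query uses.

> **The $K$-Window Heap Model**
>
> **Settings.** Stop a run between two rounds, with heap $H$. Choose nested final segments of the run, called windows $0,\dots,K$. Window $0$ is the shortest, and each window starts between two rounds. Let $V_j$ be the set of cells $a$ such that $B_H(a)$ contains a cell written during window $j$.
>
> **Input.** Player $0$ holds the balls centered in $V_0$. Player $j\in[K]$ holds those centered in $V_j\setminus V_{j-1}$. Player $K+1$ holds all remaining balls. A ball is given by the addresses and contents of its cells.
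>
> **Communication.** A query $z$ receives the header. For each $a\in\Lambda(z)$, it receives $B_H(a)$ from the player holding that ball.
>
> **Output.** The query runs the program on the cells received, which suffice by Lemma 3.2.

For $j\in[K]$, the *linear transcript* $\Sigma_j$ consists of the header and all balls held by players $0,\dots,j-1$. It does not depend on the query.

The *soft transcript* $\Pi_j(z)$ consists of the balls that player $j$ sends to $z$. Their number is

$$
k_j(z)=|\Lambda(z)\cap(V_j\setminus V_{j-1})|.
$$

A state *matches* a transcript if it has the header and cell contents recorded there.

**Lemma 3.3 (Indistinguishability).** *Consider two runs of a pure program for $\mathsf{Lookup}_{\rm bit}$ whose inputs agree up to the start of window $j$ of the first run. Suppose that the final state of the second run matches the transcripts $\Sigma_j$ and $\Pi_j(z)$ of the first. Then query $z$ has the same output after both runs.*

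*Proof.* Let $H_0$ be the common heap at the start of the window, and let $H_1,H_2$ be the final heaps. Let $S$ be the set of cells recorded in the two transcripts. Form $H'$ from $H_2$ by restoring every cell of $H_0$ outside $S$ to its content in $H_0$.

Let $a$ be a cell of $H_1$ that the query touches when started from $H_1$. We check that $H'(a)=H_1(a)$.

- If $a\in S$, then $H'(a)=H_2(a)=H_1(a)$.
- If $a\notin S$, then $a$ lies in the ball of an anchor outside $V_j$. The first run therefore did not write $a$ during window $j$, and $H_1(a)=H_0(a)=H'(a)$.

The headers also agree. So the query executes identically, step by step, from $H_1$ and from $H'$. By forgetfulness, its output from $H'$ equals its output from $H_2$. ∎

## 4 Lower bound for bits

### 4.1 Parameters and strategy

Let $b$ be a sufficiently large integer, and set

$$
N=2^b,\qquad Q=N^2,\qquad \ell=3b,\qquad T=N^3,\qquad d=\lceil\log b\rceil .
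$$

We use $N$ boxes with $b$-bit names and $Q$ lists with $2b$-bit names. The next two lemmas are proved in Appendix C.

**Lemma 4.1 (Large cover).** *There are $Q$ lists, each with $\ell$ entries from $[N]$, such that any $N$ of the lists together contain at least $N/2$ distinct boxes.*

**Lemma 4.2.** *Draw $m\le N/2$ independent uniform elements of $[N]$, and let $y_i$ be the parity of the number of draws equal to $i$. For every set $U\subseteq[N]$ of size $N/2$ and every $\eta\in\{0,1\}^U$, we have $\Pr[y|_U=\eta]\le e^{-m/4}$.*

**The hard input.** A prologue of $O(Qb^2)$ symbols builds the lists of Lemma 4.1. It is followed by $T$ operations. Each operation first *flips* a uniformly random box, by storing the complement of its content, and then queries a uniformly random list. All choices are independent. The total length is $n=\Theta(Tb)$.

Fix a correct pure program, and write its maximum time on these inputs as $sTb$. Our goal is

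$$
s=\Omega(b/\log b). \tag{2}
$$

We may assume $s\le b$. Every run then has at most $2cTb^2$ cells. An address, a cell content or a header can therefore be described with $O(b)$ bits.

Put $\gamma=8cb^2\Delta^d$, which is $b^{O(1)}$. Choose an integer constant $C_0\geq1$ so that, for every $m\ge1$,

$$
\text{a header and at most }8(b+1)\gamma m\text{ balls can be encoded in }b^{C_0}m\text{ bits.} \tag{3}
$$

This is possible by (1). Finally, set

$$
\beta=8b^{C_0},\qquad m_j=\beta^j,\qquad K=\lfloor\log_\beta(N/2)\rfloor=\Theta(b/\log b).
$$

In particular, $K\le b$ and $m_K\le N/2$.

**The windows.** Choose $\tau$ uniformly from $\{T/2+1,\dots,T\}$, independently of the input. Stop the run after the flip of operation $\tau$, just before its query. Window $j$ begins at the start of operation $\tau-m_j+1$, so it contains $m_j$ flips. Expectations below are over the input, $\tau$, and a uniform query $z$ made from the stopped state.

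**Definition 4.3 (Indistinguishable decomposition).** Fix $j\in[K]$, the time $\tau$, all queries before the stop, and all flips before window $j$. The stopped run is then determined by the sequence $X\in[N]^{m_j}$ of boxes flipped in that window.

An *indistinguishable decomposition* is a pair $R\subseteq[N]^{m_j}$, $Z\subseteq[Q]$ such that each query in $Z$ has the same output for all $X\in R$. The *density* of $R$ is $|R|/N^{m_j}$.

**Lemma 4.4.** *If $(R,Z)$ is an indistinguishable decomposition with $|Z|\ge N$, then $R$ has density at most $e^{-m_j/4}$.*

*Proof.* By Lemma 4.1, the lists in $Z$ cover a set $U$ of $N/2$ boxes. The program is correct, so the final contents of these boxes are constant on $R$. Their contents at the start of the window are fixed. Hence the parities of their flip counts are constant on $R$, and Lemma 4.2 applies. ∎

We will construct a denser decomposition whenever some player sends too few balls.

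### 4.2 The size of the players

A recently written cell can lie in many balls, because in-degrees are unbounded. Single assignment controls this on average.

**Lemma 4.5.** *For $0\le j\le K$, we have $\mathbb E|V_j|\le\gamma m_j$.*

*Proof.* Fix the whole input, and let $G$ be the history graph of its run. For a given cell $a$, the cells of $B_G(a)$ receive at most $2\Delta^d$ writes in total. Each write lies in window $j$ for at most $m_j$ choices of $\tau$.

Thus $a\in V_j$ for at most $2\Delta^dm_j$ choices of $\tau$. Sum over the at most $2cTb^2$ cells and divide by $T/2$. ∎

### 4.3 Fixing the transcripts

**Lemma 4.6 (Main lemma).** *For every $j\in[K]$, we have $\mathbb E\,k_j(z)>K/16$.*

*Proof.* Suppose that $\mathbb E\,k_j(z)\le K/16$.

**Step 1: Fixing the past.** Call a stopped run *good* if

$$
|V_{j-1}|\le8\gamma m_{j-1},\qquad |V_j|\le8\gamma m_j,\qquad \frac1Q\sum_z k_j(z)\le\frac K2 .
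$$

By Lemma 4.5 and Markov's inequality, each condition fails with probability at most $1/8$. We can therefore fix the data in Definition 4.3 so that at least half of the sequences $X\in[N]^{m_j}$ give good runs.

**Step 2: Finding queries that share their soft transcripts.** Consider a good $X$. Split $V_j\setminus V_{j-1}$ into $\beta$ groups, each of size at most $8\gamma m_{j-1}$. Empty groups are allowed.

At least $Q/2$ queries satisfy $k_j(z)\le K$. Assign to each of them a $K$-tuple of groups that contains its anchors in $V_j\setminus V_{j-1}$. There are $\beta^K\le N/2$ tuples. Some tuple is therefore assigned to a set $Z_X$ of queries with

$$
|Z_X|\ge\frac{Q/2}{N/2}=N.
$$

Let $\Pi_X$ consist of all balls centered in the groups of that tuple. It has at most $8K\gamma m_{j-1}$ balls, and it contains $\Pi_j(z)$ for every $z\in Z_X$.

**Step 3: Fixing both transcripts.** The linear transcript of a good run has at most $8\gamma m_{j-1}$ balls, and serves all queries at once. By (3), the pair $(\Sigma_j,\Pi_X)$ can be encoded in

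$$
b^{C_0}m_{j-1}=m_j/8
$$

bits. By the pigeonhole principle, some set $R$ of good sequences has a common pair and density at least $2^{-1-m_j/8}$.

Choose any $X\in R$. For every $X'\in R$ and $z\in Z_X$, the state reached on $X'$ matches the transcripts $\Sigma_j$ and $\Pi_j(z)$ of $X$. By Lemma 3.3, $(R,Z_X)$ is an indistinguishable decomposition.

Since $m_j\ge8$, we have $2^{-1-m_j/8}>e^{-m_j/4}$. This contradicts Lemma 4.4. ∎

*Proof of Theorem 1.1.* The actual query of operation $\tau$ is uniform and independent of the stopped run. A uniform query from the stopped state therefore has expected cost at most

$$
\frac{sTb}{T/2}=2sb.
$$

The sets $V_j\setminus V_{j-1}$ are disjoint. Lemmas 3.2 and 4.6 give

$$
\frac{K^2}{16}<\sum_{j=1}^K\mathbb E\,k_j(z)\le\mathbb E|\Lambda(z)|\le c+\frac{2csb}{d}.
$$

Hence $s=\Omega(K^2d/b)=\Omega(b/\log b)$, which is (2).

As $b=\Theta(\log n)$, the time is $\Omega(n\log n/\log\log n)$. Worst-case time is nondecreasing in $n$, and successive values of $b$ give lengths with bounded ratio. The bound thus holds for all large $n$. The impure program is given in Appendix B. ∎

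**Remark 4.7 (Immutable arrays).** Suppose that a strict machine has $O(\log n)$-bit cells and registers and may compute addresses freely, but fills each cell on allocation and never changes it. This allows word arithmetic and immutable arrays with constant-time indexing.

Take $d=1$, and let $\Lambda(z)$ be the set of all existing cells that the query touches. Every ball is a single cell, and the proofs of Lemmas 3.3, 4.5 and 4.6 apply unchanged. We obtain $sb=\Omega(K^2)$. So even this machine needs $\Omega(n\log n/(\log\log n)^2)$ steps.

## 5 Lower bound for atoms

An atom must be reached before it can be output. This allows a direct count of pairs of nearby atoms, as in Chazelle (1990). Single assignment lets us make the count in one graph of bounded out-degree for the entire run.

*Proof of Theorem 1.2.* Let $q=2^b$, and fix a set $E\subseteq\mathbb F_q$ of size $b$. Use the boxes $E\times\mathbb F_q$ and the $q^2$ lists

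$$
\Gamma(u,v)=\{(a,u+va):a\in E\},\qquad (u,v)\in\mathbb F_q^2 .
$$

All names have $2b$ bits. Each list has $b$ boxes, and two distinct boxes lie on at most one common list.

The input builds these lists and then runs $q$ phases. Each phase stores a new atom in each of the $qb$ boxes, and then makes $qb$ independent uniform queries. The total length is $n=\Theta(q^2b^2)$. Write the maximum time of a correct pure program on these inputs as $sq^2b^2$. We must show that $s=\Omega(b)$, and may assume $s\le b$.

There are $q^2b$ queries, so their average cost is at most $sb$. Each is independent of the state from which it starts. By averaging, we can fix the input and an index $r\in[qb]$ with the following property. Let $H_\phi$ be the heap just before query number $r$ of phase $\phi$. Over all $q^3$ pairs $(\phi,z)$, the average cost of query $z$ from that state is at most $sb$.

Call a pair *cheap* if its cost is at most $2sb$. At least $q^3/2$ pairs are cheap.

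Set $d=\lceil4cs\rceil$, and let $G$ be the history graph of the fixed run. By Lemma 3.2, a cheap pair has at most $c+b/2<b$ anchors. Its $b$ output atoms are distinct, so two of them lie in a common ball of $H_\phi$, and hence of $G$.

These two atoms determine their phase and their two boxes. They therefore determine $(\phi,z)$.

The graph $G$ has $O(q^2b^3)$ vertices, and each of its balls contains at most $\Delta^{2d}$ pairs. Consequently,

$$
q^3/2\le O(q^2b^3)\cdot\Delta^{2d}.
$$

This forces $d=\Omega(b)$, so $s=\Omega(b)$ and the time is $\Omega(n\log n)$. As before, the bound extends to all large $n$. The matching upper bounds are in Appendix B. ∎

This proof does not use forgetfulness. It also covers write-once pointer machines that can test whether a cell has been filled.

## 6 Conclusion

In online computation, the advantage of mutation survives both lazy evaluation and the restriction to a finite alphabet. With atoms, the worst-case slowdown of lazy programs is $\Theta(\log n)$. With bits, it lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$.

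Two questions remain. The first is whether the factor $\log\log n$ can be removed for bits. It enters our proof because successive windows must differ by a polylogarithmic factor. The second is whether a separation holds offline. Both of our lower bounds require the heap to be built before the query is known.

## References

- S. Abramsky and A. Jung. Domain theory. *Handbook of Logic in Computer Science*, vol. 3, 1994.
- A. M. Ben-Amram. Notes on Pippenger's comparison of pure and impure LISP. Manuscript, DIKU, 1996.
- A. M. Ben-Amram and Z. Galil. On pointers versus addresses. *JACM*, 1992.
- R. Bird, G. Jones and O. de Moor. More haste, less speed: lazy versus eager evaluation. *Journal of Functional Programming*, 1997.
- J. Brody and K. G. Larsen. Adapt or die: polynomial lower bounds for non-adaptive dynamic data structures. *Theory of Computing*, 2015.
- B. Chazelle. Lower bounds for orthogonal range searching: I. The reporting case. *JACM*, 1990.
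- L. Chen, B. Peng and H. Wu. Theoretical limitations of multi-layer Transformer. *FOCS*, 2025. arXiv:2412.02975.
- M. Fredman and M. Saks. The cell probe complexity of dynamic data structures. *STOC*, 1989.
- H. Kaplan and R. E. Tarjan. Purely functional, real-time deques with catenation. *JACM*, 1999.
- Y. K. Ko. An $\Omega((\log n/\log\log n)^2)$ cell-probe lower bound for dynamic Boolean data structures. arXiv:2603.25914, 2026.
- K. G. Larsen. The cell probe complexity of dynamic range counting. *STOC*, 2012.
- K. G. Larsen, O. Weinstein and H. Yu. Crossing the logarithmic barrier for dynamic Boolean data structure lower bounds. *STOC*, 2018.
- J. Launchbury. A natural semantics for lazy evaluation. *POPL*, 1993.
- C. Okasaki. *Purely Functional Data Structures*. Cambridge University Press, 1998.
- R. Panigrahy, K. Talwar and U. Wieder. Lower bounds on near neighbor search via metric expansion. *FOCS*, 2010.
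- N. Pippenger. Pure versus impure Lisp. *ACM TOPLAS*, 1997. Preliminary version in *POPL*, 1996.
- C. Ponder, P. McGeer and A. Ng. Are applicative languages inefficient? *SIGPLAN Notices*, 1988.
- P. Sestoft. Deriving a lazy abstract machine. *Journal of Functional Programming*, 1997.
- X. Ye, X. He, C. Liao, C. Wu and P. Lu. A provable expressiveness hierarchy in hybrid linear-full attention. arXiv:2602.01763, 2026.

## A Lazy programs are forgetful

We regard each cell as an equation, and show that all equations ever present in a run have a common solution. The argument is a variant of the correctness proof of Launchbury (1993).

### A.1 Definitions

We use the standard fact that there is a pointed complete partial order $D$ satisfying

$$
D\cong\Big([D\to D]\ \sqcup\ \bigsqcup_C D^{\operatorname{arity}(C)}\Big)_\bot ,
$$

where $[D\to D]$ is the space of continuous functions, $\sqcup$ is disjoint union, and the subscript adds a least element (Abramsky and Jung, 1994).

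For an assignment $\rho$ of elements of $D$ to variables and addresses, define $[\![e]\!]_\rho\in D$ in the usual way:

- A variable or address denotes its value under $\rho$.
- $\lambda x.e$ denotes the function $v\mapsto[\![e]\!]_{\rho[x\mapsto v]}$.
- $C(\vec x)$ denotes $C(\rho(\vec x))$.
- $e\,x$ denotes $f(\rho(x))$ if $e$ denotes a function $f$, and $\bot$ otherwise.
- A $\mathsf{case}$ denotes $[\![e_i]\!]_{\rho[\vec y_i\mapsto\vec v]}$ if its argument denotes $C_i(\vec v)$, and $\bot$ if no branch matches.
- A $\mathsf{let}$ denotes $[\![e]\!]_{\rho[\vec x\mapsto\vec v]}$, where $\vec v$ is the least solution of $v_i=[\![e_i]\!]_{\rho[\vec x\mapsto\vec v]}$.
- A $\mathsf{let!}$ denotes $\bot$ if $v=[\![e_1]\!]_\rho$ is $\bot$, and $[\![e_2]\!]_{\rho[x\mapsto v]}$ otherwise.

The meaning of an expression depends only on its free variables and addresses. Substitution satisfies $[\![e[a/x]]\!]_\rho=[\![e]\!]_{\rho[x\mapsto\rho(a)]}$. No value denotes $\bot$.

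A *solution* of a heap $H$ is an assignment $\rho$ on its addresses such that

$$
\rho(a)=[\![H(a)]\!]_\rho\qquad\text{for every nonempty cell }a.
$$

It need not be the least such assignment.

### A.2 Evaluation preserves solutions

**Lemma A.1.** *Let $\rho$ solve $H$. If a closure $e$ evaluates on $H$ to the value $v$ and leaves the heap $H^+$, then some extension $\rho^+$ of $\rho$ solves $H^+$ and satisfies $[\![v]\!]_{\rho^+}=[\![e]\!]_\rho$.*

*Proof.* We use induction on the evaluation, following the six rules.

1. For a value, take $\rho^+=\rho$.
2. For an address holding a value, use the equation of that cell. If $a$ holds a thunk, induction gives an extension with $[\![v]\!]_{\rho^+}=[\![H(a)]\!]_\rho=\rho(a)$. Overwriting the cell with $v$ therefore preserves its equation.
3. Induction on the function part gives an extension $\rho_1$ with $[\![\lambda x.e']\!]_{\rho_1}=[\![e]\!]_\rho$. Hence $[\![e\,a]\!]_\rho=[\![e'[a/x]]\!]_{\rho_1}$. Apply induction to the body.
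4. Induction shows that the argument denotes $C_i(\rho_1(\vec a))$. So the whole expression denotes $[\![e_i[\vec a/\vec y_i]]\!]_{\rho_1}$. Apply induction to this branch.
5. Assign to the new cells the fixed point in the definition of $\mathsf{let}$. Their equations hold, and the substituted body has the meaning of the whole expression. Apply induction to the body.
6. Apply induction to $e_1$. Its meaning is that of a value, so it is not $\bot$. Assign this meaning to the new cell, and apply induction to the body. ∎

For a word $u=u_1\cdots u_k$, put $\langle u\rangle=S_{u_1}(\cdots S_{u_k}(\bot)\cdots)$.

**Lemma A.2.** *Let $\rho$ solve the current heap, with $\rho(\mathsf{in})=\langle uw\rangle$. Suppose that the program completes the input $u$. Then its output consists of the first $|u|$ symbols of the stream $\rho(\mathsf{out})$. Moreover, an extension of $\rho$ solves the resulting heap and assigns $\langle w\rangle$ to its input cell.*

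*Proof.* Consider one round, with $\rho(\mathsf{in})=\langle\sigma w'\rangle$. Assign $\langle w'\rangle$ to the new empty cell $a$. Writing $S_\sigma(a)$ into the old input cell gives a true equation.

If $\mathsf{out}$ now evaluates to $S_{\sigma'}(a')$, Lemma A.1 gives an extension $\rho^+$ with $\rho(\mathsf{out})=S_{\sigma'}(\rho^+(a'))$. So the output is the first symbol of that stream, and the new output cell denotes its tail. Repeat for each round. ∎

*Proof of forgetfulness in Lemma 3.1.* Suppose that the run reaches $H_0$ after the input $u_0$, and $H$ after $u_0u_1$. Let $w$ be the further input.

Solve the initial two-cell heap by assigning $\langle u_0u_1w\rangle$ to the input cell, and the resulting meaning of the program to the output cell. Two applications of Lemma A.2 give a solution $\rho_0$ of $H_0$ and an extension $\rho$ that solves $H$, with $\rho(\mathsf{in})=\langle w\rangle$.

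The cells of $H_0$ mention only addresses of $H_0$, so $\rho$ satisfies their equations too. Each cell of $H'$ has its content from $H_0$ or from $H$. Hence $\rho$ solves $H'$.

By Lemma A.2, the output on $w$ from either $H$ or $H'$ is the first $|w|$ symbols of $\rho(\mathsf{out})$. ∎

## B Upper bounds

**Impure programs.** Keep a binary trie of names. Each node has a mutable field for its box and a pointer to the front of its list. A list is a linked list of pointers to trie nodes. Registers hold the root, the node of the current name, the two selections and the cursor.

A bit moves one step down the trie, creating a node if necessary. Every other symbol reads or changes a constant number of fields and resets the current node to the root. Both tasks thus take $O(1)$ steps per symbol.

**Pure programs.** We recall the standard simulation (Pippenger, 1997). Number the $O(n)$ cells of the impure program consecutively, and represent each number by a list of bits. Store the cell contents in a binary trie indexed by these numbers. A read follows one path, and a write copies one path. Each simulated step costs $O(\log n)$, and no address comparison is needed.

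To obtain a lazy program, turn the control states into mutually recursive functions of the registers and the remaining input. Evaluate intermediate results with $\mathsf{let!}$. At an output instruction, return a stream constructor whose tail suspends the next round. The overhead is a constant factor, so both kinds of pure program achieve time $O(n\log n)$.

## C Remaining proofs

*Proof of Lemma 4.1.* Choose all entries independently and uniformly. If the conclusion fails, some $N$ lists have all their entries in a set of size $N/2$. By a union bound, this has probability at most

$$
Q^N\cdot2^N\cdot2^{-N\ell}=2^{N(1-b)}<1. \qquad ∎
$$

*Proof of Lemma 4.2.* For $S\subseteq U$, independence gives

$$
\mathbb E\,(-1)^{\sum_{i\in S}y_i}=\Big(1-\frac{2|S|}{N}\Big)^m .
$$

Since $|S|\le N/2$, this lies between $0$ and $e^{-\theta|S|}$, where $\theta=2m/N\le1$. Fourier inversion on $\{0,1\}^U$ yields

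$$
\Pr[y|_U=\eta]\le2^{-|U|}\sum_{S\subseteq U}e^{-\theta|S|}=\Big(\frac{1+e^{-\theta}}2\Big)^{N/2}.
$$

For $0\le\theta\le1$ we have $e^{-\theta}\le1-\theta/2$. The last expression is therefore at most $(1-\theta/4)^{N/2}\le e^{-m/4}$. ∎
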